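# CONTRACTIVITY AND CONVERGENCE OF BDF-BASED PSEUDO-TRANSIENT ITERATIONS FOR GRADIENT FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Liao turned the $p$-step backward differentiation formula (BDF), $p\le 6$, into an iteration for the limit of a gradient flow. Their contractivity argument applies to large step sizes. This paper treats all step sizes, assuming a nondegenerate minimizer and a locally Lipschitz Hessian. The iteration map contracts, in suitable norms, on a ball that does not depend on the step size. One norm serves all step sizes if and only if $p\le3$. Local convergence on a ball common to all strategies of a class holds for arbitrary nonsummable steps if and only if $p\le3$, for steps given by a nonincreasing function of the gradient norm if and only if $p\le5$, and for nondecreasing steps whenever $p\le6$. Consequently, for $p\le5$, switched evolution relaxation with a small constant and closely spaced starting values finds the same minimizer as the flow. For $p=6$ this is proved with a monotonicity safeguard. Unless the iteration terminates, its order for $p\ge2$ is exactly the positive root of $r^p=r^{p-1}+1$. Squaring the gradient norm in the step size rule restores quadratic convergence.

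**AMS subject classifications.** 65H10, 65K05, 65L06, 65L20

**Key words.** gradient flows, contractive methods, transitional methods, pseudo-transient continuation, backward differentiation formulas

## 1. Introduction.

When only the limit of a gradient flow

$$\frac{d\mathbf x}{dt}=-\nabla f(\mathbf x),\qquad \mathbf x(0)=\mathbf x_0, \tag{1.1}$$

is wanted, the trajectory matters mainly because it selects one minimizer among many. Pseudo-transient iterations follow it with short steps at first and lengthen the steps as the gradient vanishes.

Chu and Liao [3] proposed a multistep family of such iterations. Let $\alpha_0,\dots,\alpha_{p-1},\beta$ be the coefficients of the constant step size $p$-step BDF, $1\le p\le6$. Given $\mathbf x_0,\mathbf x_{-1},\dots,\mathbf x_{1-p}$ and step sizes $\epsilon_k>0$, one Newton correction per step produces

$$\mathbf x_{k+1}-\sum_{j=0}^{p-1}\alpha_j\mathbf x_{k-j}=-\beta\epsilon_k\big(\nabla f(\mathbf x_k)+\nabla^2f(\mathbf x_k)\Delta\mathbf x_k\big),\qquad \Delta\mathbf x_k:=\mathbf x_{k+1}-\mathbf x_k. \tag{1.2}$$

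The coefficients stay fixed when the step size changes. Stacking $\mathbf x_k,\dots,\mathbf x_{k-p+1}$ into $X_k\in\mathbb R^{pn}$, we write (1.2) as $X_{k+1}=\psi(X_k;\epsilon_k)$. The steps in [3] come from switched evolution relaxation (SER) [10],

$$\epsilon_k=\frac{c}{s_k},\qquad s_k:=\|\nabla f(\mathbf x_k)\|. \tag{1.3}$$

*Throughout, $f\in C^2(\mathbb R^n)$ has a locally Lipschitz Hessian, $\nabla f(\mathbf x^*)=0$, and $H_*:=\nabla^2f(\mathbf x^*)$ has eigenvalues $0<\mu_1\le\dots\le\mu_n$.* The norm $\|\cdot\|$ is Euclidean, and $X^*$ consists of $p$ copies of $\mathbf x^*$. We put $\mathbf e_k:=\mathbf x_k-\mathbf x^*$ and $E_k:=X_k-X^*$.

The main theorem of Chu and Liao [3, Theorem 3.1] states that $\psi$ is a Euclidean contraction near $X^*$. Its proof shows that the Jacobian at $X^*$ has spectral radius less than one when

$$\sum_{j=0}^{p-1}|\alpha_j|<1+\epsilon\beta\mu_1. \tag{1.4}$$

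For $p\ge2$, this condition excludes the short steps needed to follow (1.1). Under (1.3) it holds only when $s_k=O(c)$, a region that shrinks as $c$ is reduced. It does not tell us whether the iteration survives the passage from short steps to long ones.

### 1.1. Examples of obstructions.

Two examples show what a theory for all step sizes must take into account.

**Example 1.** Let $p\ge2$, and let $Y$ and $Z$ differ only in their first block. The map $\psi$ copies that block into the second position, so

$$\|\psi(Y;\epsilon)-\psi(Z;\epsilon)\|\ge\|Y-Z\|.$$

Thus the Euclidean norm in [3, Theorem 3.1] has to be replaced, however large $\epsilon$ is.

**Example 2.** Take $f(x)=x^2/2$ and a sequence $\dots,a,b,-a,-b,\dots$ of period four. Since $x_{k-2}=-x_k$, inserting the BDF coefficients reduces (1.2) to

$$\epsilon_k=P+R\,\frac{x_k}{x_{k+1}},$$

with $P$ and $R$ as in Table 1.1. The listed step sizes are positive. Hence for $p=4,5,6$, alternating between two step sizes produces cycles, and by linearity these cycles have arbitrarily small amplitude.

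| $p$ | $P$ | $R$ | $(a,b)$ | step from $\pm a$ | step from $\pm b$ |
|---|---|---|---|---|---|
| 4 | $2/3$ | $8/3$ | $(8,1)$ | $22$ | $1/3$ |
| 5 | $22/15$ | $28/15$ | $(2,1)$ | $26/5$ | $8/15$ |
| 6 | $22/15$ | $8/15$ | $(1,2)$ | $26/15$ | $2/5$ |

TABLE 1.1. *Exact cycles of (1.2) for $f(x)=x^2/2$.*

Only in the last row is the longer step taken from the point with the smaller gradient. We shall see that this cannot happen in a cycle with $p\le5$.

### 1.2. Goals and earlier work.

For $p=1$, Kelley and Keyes [8] proved convergence under SER with a small first step, without assuming a gradient structure. Further one-step theory appears in [5, 7, 9]. We borrow from [8] the division into an initial, an intermediate, and a terminal phase. For $p\ge2$, the closest results we know are the spectral estimate above and a conditional superlinear convergence result [3, Corollary 3.3].

The linear background is due to Boutelje and Hill [2]. They showed that negative coefficients $\lambda(t)$ can destabilize BDF4–BDF6 on $y'=\lambda(t)y$, and they proved stability for Lipschitz $\lambda$, under a step size restriction, by combining $G$-norms. Example 2 is an explicit instance of their instability, and Lemma 2.1 follows their idea of a varying norm. We also use the multipliers of Nevanlinna and Odeh [11], which are known not to exist for $p=6$ [1]. We prove the two scalar lemmas of Section 2.1 for completeness. Our contribution lies in the nonlinear theorems.

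Section 2 removes (1.4) and decides when a single norm suffices. Section 3 determines for which $p$ three classes of step size strategies converge on a common ball. It then derives convergence to the limit of the flow and computes the terminal rate. One calculation is deferred to the appendix.

## 2. Contractivity.

Unless stated otherwise, positive constants $C$ and $\kappa$ depend only on $f$, $\mathbf x^*$, and $p$. They never depend on the step sizes.

### 2.1. Contractive companion matrices.

For $\theta\in[0,1]$, define

$$A(\theta)(v_0,\dots,v_{p-1})^\top:=\Big(\theta\sum_{j=0}^{p-1}\alpha_jv_j,\ v_0,\dots,v_{p-2}\Big)^\top .$$

We use the following classical facts about the BDF with $p\le6$ [6, Chapter V]:

- $\sum\alpha_j=1$, $\sum(j+1)\alpha_j=\beta>0$, and $\alpha_{p-1}\ne0$.
- The matrix $A(1)$ has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disk.
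- For $0\le\theta<1$, all eigenvalues of $A(\theta)$ lie in the open unit disk.

The first task is to convert this spectral information into norms that do not degenerate as $\theta\to1$.

**LEMMA 2.1.** *For $p\le6$, there are $\kappa>0$ and a smooth family of symmetric positive definite matrices $G(\theta)$, $0\le\theta\le1$, such that*

$$A(\theta)^\top G(\theta)A(\theta)\preceq\big(1-\kappa(1-\theta)\big)G(\theta). \tag{2.1}$$

*Proof.* The inequality is linear in $G$. By compactness and a smooth partition of unity, it suffices to solve it near each point of $[0,1]$ and take the smallest of finitely many $\kappa$.

Near $\theta_0<1$, the constant solution of $G-A(\theta_0)^\top GA(\theta_0)=I$ works.

Near $\theta=1$, the eigenvalue $1$ continues to a simple real eigenvalue $\lambda(\theta)$ with smooth spectral projector $\Pi(\theta)$. Differentiating $1=\theta\sum\alpha_j\lambda^{-1-j}$ gives $\lambda'(1)=1/\beta$. The matrix $B(\theta):=A(\theta)(I-\Pi(\theta))$ has spectral radius less than one at $\theta=1$. Hence there are an inner product norm $|\cdot|_0$ and $q<1$ such that, for $\theta\le1$ near $1$,

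$$|B(\theta)|_0\le q\le\lambda(\theta)\le1-\frac{1-\theta}{2\beta}.$$

Define $\mathbf v^\top G(\theta)\mathbf v:=|\Pi\mathbf v|_0^2+|(I-\Pi)\mathbf v|_0^2$. Since $\Pi A=\lambda\Pi$ and $(I-\Pi)A=B(I-\Pi)$, we obtain $A^\top GA\preceq\lambda^2G\preceq\lambda G$. □

For at most three steps, the dependence on $\theta$ can be removed if the norm is not required to be quadratic.

**LEMMA 2.2.** *For $p\le3$, there is a norm $|\cdot|_\diamond$ on $\mathbb R^p$ in which $|A(\theta)|_\diamond\le1-(1-\theta)/25$ for all $\theta\in[0,1]$.*

*Proof.* The case $p=1$ is immediate. Otherwise put $A:=A(1)$, $S:=A(0)$, and $q:=24/25$. The range of $S$ is the subspace $\mathcal V$ of vectors with first entry zero. The appendix exhibits a norm $N$ on $\mathcal V$ such that

$$N(SA^j\mathbf v)\le qN(\mathbf v),\qquad \mathbf v\in\mathcal V,\quad j\ge0. \tag{2.2}$$

A product $M$ of the matrices $A$ and $S$ that contains $m=m(M)$ factors $S$ has the form $A^{j_0}(SA^{j_1})\cdots(SA^{j_m})$. The powers of $A$ are bounded, so (2.2) gives $\|M\|\le Cq^m$. Following the construction of Rota and Strang [12], define

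$$|\mathbf v|_\diamond:=\sup_M q^{-m(M)}\|M\mathbf v\|,$$

where the empty product is included. This is a norm with $|A|_\diamond\le1$ and $|S|_\diamond\le q$. The claim follows from $A(\theta)=\theta A+(1-\theta)S$. □

### 2.2. Contractive iterations.

Let $\mathbf u_1,\dots,\mathbf u_n$ be orthonormal eigenvectors of $H_*$. For $E\in\mathbb R^{pn}$, let $E^{(i)}\in\mathbb R^p$ list the $\mathbf u_i$-components of its blocks. Put

$$\theta_i(\epsilon):=\frac1{1+\beta\epsilon\mu_i},\qquad \omega(\epsilon):=\frac{\epsilon}{1+\epsilon},$$

and let $\mathcal A(\epsilon)$ act on $E^{(i)}$ by $A(\theta_i(\epsilon))$. Note that

$$1-\theta_i(\epsilon)\ge\min\{1,\beta\mu_1\}\,\omega(\epsilon). \tag{2.3}$$

The margin of contraction is therefore of size $\omega(\epsilon)$. The next lemma shows that the nonlinear remainder carries the same factor.

Fix $\rho_0\in(0,1]$ so that $H(\mathbf x):=\nabla^2f(\mathbf x)\succeq\frac{\mu_1}2I$ whenever $\|\mathbf x-\mathbf x^*\|\le\rho_0$. On this ball, $\|\nabla f(\mathbf x)\|$ and $\|\mathbf x-\mathbf x^*\|$ are comparable, and $\psi$ is defined for every $\epsilon>0$.

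**LEMMA 2.3.** *For $\rho\le\rho_0$, the map $\psi(X;\epsilon)-X^*-\mathcal A(\epsilon)(X-X^*)$ vanishes at $X^*$ and has Lipschitz constant at most $C\rho\,\omega(\epsilon)$ on the ball $\|X-X^*\|\le\rho$.*

*Proof.* Denote the blocks of $X$ by $\mathbf x=\mathbf x^{[0]},\dots,\mathbf x^{[p-1]}$, and set $\bar{\mathbf e}:=\sum\alpha_j(\mathbf x^{[j]}-\mathbf x^*)$. Define

$$J(\mathbf x):=(I+\beta\epsilon H(\mathbf x))^{-1},\qquad W(\mathbf x):=\beta\epsilon J(\mathbf x),\qquad \mathbf r(\mathbf x):=H(\mathbf x)(\mathbf x-\mathbf x^*)-\nabla f(\mathbf x).$$

By (1.2), the first block of $\psi(X;\epsilon)-X^*$ is

$$J(\mathbf x)\bar{\mathbf e}+W(\mathbf x)\mathbf r(\mathbf x). \tag{2.4}$$

The only nonzero block of the remainder is thus $(J(\mathbf x)-J(\mathbf x^*))\bar{\mathbf e}+W(\mathbf x)\mathbf r(\mathbf x)$.

We have $\|J\|\le1$ and $\|W\|\le C\omega$. The identity

$$J(\mathbf x)-J(\mathbf y)=-W(\mathbf x)\big(H(\mathbf x)-H(\mathbf y)\big)J(\mathbf y)$$

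shows that $J$ and $W$ have Lipschitz constants at most $C\omega$ and $C\omega^2$, respectively. Also,

$$\mathbf r(\mathbf x)-\mathbf r(\mathbf y)=\big[H(\mathbf x)(\mathbf x-\mathbf y)-\nabla f(\mathbf x)+\nabla f(\mathbf y)\big]+\big(H(\mathbf x)-H(\mathbf y)\big)(\mathbf y-\mathbf x^*).$$

So $\mathbf r$ has Lipschitz constant at most $C\rho$, and $\|\mathbf r(\mathbf x)\|\le C\|\mathbf x-\mathbf x^*\|^2$. Applying these bounds to the two products completes the proof. □

We can now state the contractivity theorem without condition (1.4).

**THEOREM 2.4.** *Let $1\le p\le6$.*

*(a) There are $\rho\in(0,\rho_0]$, $\kappa\in(0,1)$, $C_0\ge1$, and norms satisfying $C_0^{-1}\|\cdot\|\le\|\cdot\|_\epsilon\le C_0\|\cdot\|$ such that*

$$\|\psi(Y;\epsilon)-\psi(Z;\epsilon)\|_\epsilon\le\Big(1-\frac{\kappa\epsilon}{1+\epsilon}\Big)\|Y-Z\|_\epsilon \tag{2.5}$$

*for every $\epsilon>0$ and all $Y,Z$ within Euclidean distance $\rho$ of $X^*$.*

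*(b) If $p\le3$, the norm can be chosen independent of $\epsilon$.*

*(c) If $p\ge4$, there is no single norm in which every $\psi(\cdot;\epsilon)$ is a strict contraction near $X^*$, even if the neighborhood may depend on $\epsilon$.*

*Proof.* For (a), take

$$\|E\|_\epsilon^2:=\sum_{i=1}^n E^{(i)\top}G(\theta_i(\epsilon))E^{(i)}. \tag{2.6}$$

For (b), take $\sum_i|E^{(i)}|_\diamond^2$ instead. These norms are uniformly equivalent to the Euclidean norm. By (2.3) and Lemma 2.1 or 2.2, $\mathcal A(\epsilon)$ has norm at most $1-2\kappa\omega(\epsilon)$ for some $\kappa\in(0,1)$. By Lemma 2.3, the remainder adds at most $C\rho\,\omega(\epsilon)$. Choosing $C\rho\le\kappa$ proves (2.5).

For (c), Lemma 2.3 identifies $\mathcal A(\epsilon)$ as the derivative of $\psi$ at $X^*$. A norm of the stated kind would make every $\mathcal A(\epsilon)$ a strict contraction. But if $\epsilon',\epsilon''$ are the step sizes in Table 1.1, then $\mathcal A(\epsilon''/\mu_1)\mathcal A(\epsilon'/\mu_1)$ has the eigenvalue $-1$. □

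## 3. Transitional BDF-based methods.

By Theorem 2.4(c), the way in which the step sizes vary matters once $p\ge4$. We consider three classes of strategies.

- **(A)** Arbitrary steps $\epsilon_k>0$ with $\sum\epsilon_k=\infty$.
- **(G)** Gradient-controlled steps $\epsilon_k=\varphi(s_k)$, where $\varphi:(0,\infty)\to(0,\infty)$ is nonincreasing.
- **(M)** Nondecreasing steps $0<\epsilon_0\le\epsilon_1\le\cdots$.

Class (G) contains SER, SER with a cap on the step size, and $\epsilon_k=c/s_k^2$. Its steps need not be monotone in $k$, and no bound on their ratios is assumed. If a rule based on $s_k$ encounters $s_k=0$, the iteration stops. Stopping at $\mathbf x^*$ counts as convergence.

### 3.1. The intermediate phase.

Call a class *reliable* for a given $p$ if the following holds for every $f$ and $\mathbf x^*$ satisfying our assumptions. There are $\delta,C>0$, common to all strategies in the class, such that $\|E_0\|\le\delta$ implies that (1.2) is well defined and

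$$\sup_k\|E_k\|\le C\|E_0\|,\qquad \mathbf x_k\to\mathbf x^*. \tag{3.1}$$

The uniformity of $\delta$ is essential, since it allows us to reduce $c$ in (1.3) without shrinking the ball that the iteration must reach.

We need the following published result. It combines the multipliers of [11] with Dahlquist's $G$-stability theorem [4]; see also [1, Section 2].

**LEMMA 3.1.** *For $p\le5$, there are $\eta\in[0,1)$ and a symmetric positive definite matrix $(\gamma_{ij})_{i,j=0}^{p-1}$ with the following property. For any sequence $\mathbf v_k$ in a real inner product space, the quantities $Q_k:=\sum_{i,j}\gamma_{ij}(\mathbf v_{k-i},\mathbf v_{k-j})$ satisfy*

$$Q_{k+1}-Q_k\le\Big(\mathbf v_{k+1}-\sum_{j=0}^{p-1}\alpha_j\mathbf v_{k-j},\ \mathbf v_{k+1}-\eta\mathbf v_k\Big).$$

The key observation is that, in class (G), the contribution of the varying step size is controlled by a telescoping integral of $\varphi$. This integral resembles the one in the Lur'e–Postnikov functions of control theory.

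**THEOREM 3.2.** *Let $1\le p\le6$. Then*

1. *class (A) is reliable if and only if $p\le3$;*
2. *class (G) is reliable if and only if $p\le5$;*
3. *class (M) is reliable for every $p$.*

*Proof. Necessity.* Example 2 rules out (A) for $p\ge4$. For $p=6$ and any $d>0$, let $\varphi(s)=26/15$ for $s\le d$ and $\varphi(s)=2/5$ for $s>d$. Then $d,2d,-d,-2d$ is a cycle for $f(x)=x^2/2$. Since $d$ is arbitrary, (G) is not reliable.

*Classes (A) and (M).* We claim that

$$\|E_k\|\le C\prod_{j<k}\big(1-\kappa\omega(\epsilon_j)\big)\|E_0\| \tag{3.2}$$

as long as the preceding iterates lie in the ball of Theorem 2.4. For (A) with $p\le3$, this follows from Theorem 2.4(b) with $Z=X^*$.

For (M), use the norms (2.6). Since $G$ is smooth and uniformly positive definite,

$$\|E\|_{\epsilon'}\le\exp\Big(C\sum_{i=1}^n|\theta_i(\epsilon')-\theta_i(\epsilon)|\Big)\|E\|_\epsilon.$$

Each sequence $\theta_i(\epsilon_k)$ is monotone in $[0,1]$. All changes of norm together therefore cost at most the factor $e^{Cn}$, and (2.5) gives (3.2).

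If $\delta$ is small enough, (3.2) keeps the iterates in the ball by induction. In both classes $\sum\omega(\epsilon_j)=\infty$, so (3.1) follows.

*Class (G): an energy inequality.* Let $p\le5$, and assume $s_0>0$. Apply Lemma 3.1 to $\mathbf e_k$ with the inner product $(\mathbf v,\mathbf w):=\mathbf v^\top H_*\mathbf w$. Then $Q_k$ is comparable to $\|E_k\|^2$. With $\widehat{\mathbf g}_{k+1}:=\nabla f(\mathbf x_k)+H(\mathbf x_k)\Delta\mathbf x_k$, equation (1.2) yields

$$Q_{k+1}-Q_k\le-\beta\epsilon_k\,\widehat{\mathbf g}_{k+1}^{\top}\big(H_*\mathbf e_{k+1}-\eta H_*\mathbf e_k\big). \tag{3.3}$$

Suppose $\|\mathbf e_k\|,\|\mathbf e_{k+1}\|\le\rho_1\le\rho$. Taylor's theorem gives

$$\|\widehat{\mathbf g}_{k+1}-\nabla f(\mathbf x_{k+1})\|\le C\rho_1(s_k+s_{k+1}),\qquad \|H_*\mathbf e_j-\nabla f(\mathbf x_j)\|\le C\rho_1s_j\quad(j=k,k+1).$$

The scalar product in (3.3) is consequently at least

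$$s_{k+1}^2-\eta s_ks_{k+1}-C\rho_1(s_k^2+s_{k+1}^2)\ \ge\ \frac{s_{k+1}^2-s_k^2}{2}+\Big(\frac{1-\eta}2-C\rho_1\Big)(s_k^2+s_{k+1}^2).$$

Fix $\rho_1$ so that $C\rho_1\le(1-\eta)/4$. This choice does not involve $\varphi$.

For $s>0$, define $\Phi(s):=\int_{s_0}^su\varphi(u)\,du$. Since $\varphi$ is nonincreasing, for all $s,t>0$ in either order we have

$$\Phi(t)-\Phi(s)-\varphi(s)\frac{t^2-s^2}{2}=\int_s^tu\big(\varphi(u)-\varphi(s)\big)\,du\le0.$$

Take $s=s_k$ and $t=s_{k+1}$, insert the result in (3.3), and sum over $k$. We arrive at

$$Q_m+\beta\Phi(s_m)+\frac{\beta(1-\eta)}4\sum_{k<m}\epsilon_ks_k^2\le Q_0, \tag{3.4}$$

provided that $\|\mathbf e_k\|\le\rho_1$ and $s_k>0$ for $0\le k\le m$.

*Class (G): confinement.* The function $\Phi$ need not be bounded below, so we use (3.4) only when $s_m>s_0$. In that case $\Phi(s_m)\ge0$, and hence $Q_m\le Q_0$. If instead $s_m\le s_0$, then $\|\mathbf e_m\|\le Cs_m\le Cs_0$. In either case, as long as $\|\mathbf e_k\|\le\rho_1$ for $0\le k\le m$,

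$$\|\mathbf e_m\|\le C_1\|E_0\|, \tag{3.5}$$

where $C_1\ge1$ is independent of $\varphi$ and $m$.

Set $\delta:=\rho_1/(C_0^2C_1\sqrt p)$. The starting values satisfy (3.5). If (3.5) holds through index $k$, then Theorem 2.4(a) gives

$$\|E_{k+1}\|\le C_0^2\|E_k\|\le C_0^2\sqrt p\,C_1\delta=\rho_1.$$

Hence (3.5) also holds at index $k+1$. This proves the bound in (3.1).

*Class (G): convergence.* Suppose that the iteration does not stop and that $s_m\ge\sigma>0$ for infinitely many $m$. Along these indices, $\Phi(s_m)\ge\Phi(\sigma)>-\infty$. Thus (3.4) implies $\sum\epsilon_ks_k^2<\infty$. But the $s_k$ are bounded, so $\epsilon_k\ge\varphi(\sup_js_j)>0$. It follows that $s_k\to0$, a contradiction. Therefore $s_k\to0$ and $\mathbf x_k\to\mathbf x^*$. □

### 3.2. The initial phase.

Let $\mathcal D$ be the basin of attraction of $\mathbf x^*$ under (1.1). This set is open and contains no other stationary point. We show that short steps carry the iteration into the ball of Theorem 3.2, although the coefficients in (1.2) ignore the step ratios. No convexity is needed along the way.

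**THEOREM 3.3.** *Consider class (A) with $p\le3$, class (G) with $p\le5$, or class (M) with $p\le6$. For every compact $K\subset\mathcal D$ and every $\tau>0$, there are $h,\sigma>0$ with the following property. Suppose that $\mathbf x_0\in K$, that $\|\mathbf x_{-j}-\mathbf x_0\|\le h$ for $1\le j<p$, and that the strategy belongs to the class and satisfies*

$$\epsilon_k\le h\quad\text{whenever}\quad s_0,\dots,s_k\ge\sigma. \tag{3.6}$$

*Then (1.2) is well defined and converges to $\mathbf x^*$. Every $\mathbf x_k$, $k\ge0$, lies within distance $\tau$ of the trajectory of (1.1).*

*Proof.* With $\delta,C$ from (3.1), choose $\delta'>0$ so that $2\sqrt p\,\delta'\le\min\{\delta,\tau/C\}$. Asymptotic stability gives uniform attraction of compact subsets of $\mathcal D$. Hence there is $T$ such that $\|\mathbf x(t)-\mathbf x^*\|\le\delta'/2$ for all $t\ge T$ and $\mathbf x_0\in K$.

The trajectories from $K$, together with $\mathbf x^*$, form a compact subset of $\mathcal D$. Let $U\subset\mathcal D$ be a compact neighborhood of it. Choose $\sigma>0$ so that $\|\nabla f\|\ge\sigma$ at all points of $U$ whose distance from $\mathbf x^*$ is at least $\delta'$. Let $\Lambda$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on the convex hull of $U$. In the rest of the proof, constants may also depend on $U$ and $T$, but not on $h$ or $k$.

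Put $\zeta_j:=\sum_{i=j}^{p-1}\alpha_i$, so that $\zeta_0=1$ and $\sum\zeta_j=\beta$. As in [3, Theorem 3.2], equation (1.2) becomes

$$\sum_{j=0}^{p-1}\zeta_j\Delta\mathbf x_{k-j}=-\beta\epsilon_k\big(\nabla f(\mathbf x_k)+H(\mathbf x_k)\Delta\mathbf x_k\big). \tag{3.7}$$

The polynomial $\sum\zeta_jz^{p-1-j}$ is the characteristic polynomial of $A(1)$ divided by $z-1$. Its roots lie in the open unit disk. Solutions of the recurrence on the left of (3.7) are therefore bounded by a constant times the largest starting value or right-hand side.

Let $t_k:=\sum_{j<k}\epsilon_j$. Suppose that $t_k\le T$, and that $\mathbf x_j\in U$ and $\|\mathbf e_j\|\ge\delta'$ for $0\le j\le k$. By (3.6), $\epsilon_0,\dots,\epsilon_k\le h$. If $h\le1$ and $\beta h\Lambda<1$, then $\mathbf x_{k+1}$ is defined and $t_{k+1}\le T+1$. The quantity $d:=\max_{1-p\le j\le k}\|\Delta\mathbf x_j\|$ satisfies

$$d\le C\big(h+h\Lambda(1+d)\big),$$

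so $d\le Ch$ when $h$ is small.

The averages $\mathbf y_j:=\beta^{-1}\sum_i\zeta_i\mathbf x_{j-i}$ then satisfy $\|\mathbf y_j-\mathbf x_j\|\le Ch$ for $0\le j\le k+1$. By (3.7),

$$\mathbf y_{j+1}-\mathbf y_j=-\epsilon_j\nabla f(\mathbf x_j)+O(\epsilon_jh),\qquad 0\le j\le k.$$

Comparing with the exact flow, we find that $z_j:=\|\mathbf y_j-\mathbf x(t_j)\|$ obeys

$$z_0\le Ch,\qquad z_{j+1}\le(1+\Lambda\epsilon_j)z_j+C\epsilon_jh.$$

Gronwall's inequality gives

$$\|\mathbf x_j-\mathbf x(t_j)\|\le Ch,\qquad 0\le j\le k+1. \tag{3.8}$$

For small $h$, this places $\mathbf x_{k+1}$ in $U$. The argument thus continues until $\|\mathbf e_k\|<\delta'$ or $t_k>T$.

One of these events must occur. Indeed, $\sum\epsilon_k=\infty$ in classes (A) and (M), and in class (G) we have $\epsilon_k\ge\varphi(\Lambda)$ on $U$. By (3.8), the second event implies the first if $Ch<\delta'/2$.

At the first index $m\ge0$ with $\|\mathbf e_m\|<\delta'$, the bound on the increments gives $\|E_m\|\le2\sqrt p\,\delta'$ for small $h$. The remaining steps form a strategy of the same class. By Theorem 3.2, the iterates converge to $\mathbf x^*$ and stay within $\tau$ of it from index $m$ on. Since $\mathbf x^*$ lies in the closure of the trajectory, this and (3.8) prove the last assertion. □

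The theorem applies directly to the method proposed in [3].

**COROLLARY 3.4.** *Let $\mathbf x_0\in\mathcal D$, let the other starting values be sufficiently close to $\mathbf x_0$, and let $\nu\in\{1,2\}$. For all sufficiently small $c>0$, the iteration converges to $\mathbf x^*$ under either of the rules*

$$\epsilon_k=\frac{c}{s_k^{\nu}}\quad(p\le5),\qquad\qquad \epsilon_k=\frac{c}{\min_{0\le j\le k}s_j^{\nu}}\quad(p\le6). \tag{3.9}$$

*Proof.* The rules belong to (G) and (M), respectively. Both satisfy (3.6) when $c\le h\sigma^\nu$. □

### 3.3. The terminal phase.

The experiments in [3] were interpreted as showing quadratic convergence. In fact, the oldest stored iterate slows every multistep member of the family under SER.

**THEOREM 3.5.** *Suppose that $\mathbf x_k\to\mathbf x^*$ and that $\mathbf x_k\neq\mathbf x^*$ for all $k\ge0$. Let the steps be given by either formula in (3.9), for any $c>0$ and any $p\le6$.*

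*(a) If $\nu=1$ and $p\ge2$, then $\|\mathbf e_{k+1}\|/(\|\mathbf e_k\|\,\|\mathbf e_{k-p+1}\|)$ is eventually bounded above and away from zero. If $r_p$ denotes the positive root of $r^p=r^{p-1}+1$, then*

$$\lim_{k\to\infty}r_p^{-k}\log\frac1{\|\mathbf e_k\|}\in(0,\infty),\qquad \lim_{k\to\infty}\frac{\log\|\mathbf e_{k+1}\|}{\log\|\mathbf e_k\|}=r_p<2.$$

*(b) If $\nu=2$, then $\|\mathbf e_{k+1}\|=O(\|\mathbf e_k\|^2)$.*

*Proof.* Here constants may depend on $c$. For large $k$, formula (2.4) reads

$$\mathbf e_{k+1}=\Big(\frac{I}{\beta\epsilon_k}+H(\mathbf x_k)\Big)^{-1}\Big(\frac1{\beta\epsilon_k}\sum_{j=0}^{p-1}\alpha_j\mathbf e_{k-j}+O(\|\mathbf e_k\|^2)\Big). \tag{3.10}$$

Both rules give $1/\epsilon_k\le s_k^\nu/c\le C\|\mathbf e_k\|^\nu$. This proves (b).

For $\nu=1$, we obtain $\|\mathbf e_{k+1}\|\le C\|\mathbf e_k\|\|E_k\|=o(\|\mathbf e_k\|)$. In particular, $s_k$ eventually decreases to zero, so the two rules eventually coincide. As $p\ge2$, the oldest error dominates both the sum and the remainder in (3.10), giving

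$$\mathbf e_{k+1}=\frac{s_k}{\beta c}\Big(\alpha_{p-1}H_*^{-1}\mathbf e_{k-p+1}+o(\|\mathbf e_{k-p+1}\|)\Big).$$

Since $\alpha_{p-1}\neq0$, the two-sided bound follows.

Consequently $u_k:=-\log\|\mathbf e_k\|$ satisfies, for large $k$,

$$u_{k+1}=u_k+u_{k-p+1}+b_k,\qquad |b_k|\le b.$$

The root $r_p\in(1,2)$ of $z^p=z^{p-1}+1$ is simple. It is also strictly dominant. Indeed, a root with $|z|\ge r_p$ must give equality in $|z|^p\le|z|^{p-1}+1$, which forces $z^{p-1}>0$ and then $z>0$. By variation of constants, $u_k/r_p^k$ has a finite limit.

The numbers $v_k:=u_k-b$ are eventually positive and satisfy $v_{k+1}\ge v_k+v_{k-p+1}$. By induction they exceed a positive multiple of $r_p^k$, so the limit is positive. The second limit follows from the first. □

For $p=2,\dots,6$, the orders are approximately $1.618$, $1.466$, $1.380$, $1.325$, and $1.285$.

## 4. Conclusion.

Near a nondegenerate minimizer, the BDF-based iteration contracts for every step size, on one ball and in uniformly equivalent norms. The number of steps $p$ determines how freely the step size may vary. Arbitrary nonsummable steps are reliable exactly up to $p=3$, and gradient-controlled steps exactly up to $p=5$. Nondecreasing steps are reliable throughout the family. With $\nu=2$, a small constant, and closely spaced starting values, the rules (3.9) combine convergence to the limit of the flow with a quadratic terminal rate.

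One case is not settled here. The counterexample for $p=6$ concerns the whole class (G) and does not use the particular function $\varphi(s)=c/s$. We do not know whether Corollary 3.4 holds for $p=6$ under unmodified SER. Degenerate minimizers are also outside the scope of our results.

## 5. Appendix.

We verify (2.2). Let $v_j$ solve $v_{j+1}=\sum_i\alpha_iv_{j-i}$ with $v_0=0$.

For $p=2$ and $v_{-1}=a$, we have $SA^j(0,a)^\top=(0,v_j)^\top$, where $v_j=-\frac a2(1-3^{-j})$. Thus $N(0,a):=|a|$ works.

For $p=3$, put $v_{-1}=a$ and $v_{-2}=b$. Then $SA^j(0,a,b)^\top=(0,v_j,v_{j-1})^\top$. Define

$$N(0,a,b):=\max\{|\ell|,\ |b|/2\},\qquad \ell:=a-\tfrac27b.$$

Assume $|\ell|\le1$ and $|b|\le2$, so that $|a|\le11/7$. The recurrence $11v_{j+1}=18v_j-9v_{j-1}+2v_{j-2}$ has the first integral

$$11v_j-7v_{j-1}+2v_{j-2}=-7\ell,\qquad j\ge0.$$

It gives

$$v_1=-\tfrac9{11}\ell-\tfrac4{77}b,\qquad v_2=-\tfrac{140}{121}\ell-\tfrac4{121}b,\qquad v_3=-\tfrac{1629}{1331}\ell-\tfrac{108}{9317}b.$$

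The shifted sequence $w_j:=v_j+\frac76\ell$ satisfies $11w_j=7w_{j-1}-2w_{j-2}$, and

$$|w_2|\le\tfrac7{726}+\tfrac8{121}<\tfrac1{12},\qquad |w_3|\le\tfrac{457}{7986}+\tfrac{216}{9317}<\tfrac1{12}.$$

Hence $|w_j|\le1/12$ for all $j\ge2$. Using also $v_2-\frac27v_1=-\frac{782}{847}\ell-\frac{108}{5929}b$, we obtain the bounds in Table 5.1.

| $j$ | bound on $\lvert v_j-\frac27v_{j-1}\rvert$ | bound on $\lvert v_{j-1}\rvert/2$ |
|---|---|---|
| $0$ | $22/49$ | $11/14$ |
| $1$ | $71/77$ | $0$ |
| $2$ | $5690/5929$ | $71/154$ |
| $\ge3$ | $\frac56+\frac97\cdot\frac1{12}=\frac{79}{84}$ | $5/8$ |

TABLE 5.1. *Bounds for the two terms of $N(SA^j\mathbf v)$ when $N(\mathbf v)\le1$.*

Every entry is less than $24/25$, which proves (2.2). □
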